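\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{propn}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eone}{\mathbf{e}_1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\title{The rates of linear convergence of cyclic projections onto rational
polyhedra, with application to the search for necessary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which numbers occur as the worst-case asymptotic rate of cyclic
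projections onto rational polyhedra with a common point, the dimension being
unrestricted. For two sets the rate is an algebraic number that can be computed
from the data. For three or more sets the rates are exactly the upper
semicomputable numbers in $[0,1)$, and all of them are realized by two subspaces
and one polyhedral cone. Moreover, for each rational $c\in(0,1)$ there is a
dimension in which no algorithm can distinguish the triples for which the method
terminates from every starting point from those for which its rate is $c$.
Consequently, every decidable necessary condition for finite termination is also
satisfied by triples with rates arbitrarily close to one. The same
characterization and undecidability hold for cyclic projections onto
half-spaces, that is, for the classical relaxation method for linear
inequalities with unit relaxation parameter.
\end{abstract}

{\small\noindent{\bfseries 2020 Mathematics Subject Classification:}
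Primary 65K05, 90C25. Secondary 03D35, 03D78, 47H09, 49J53.}

\section{Introduction}
The rate of alternating projections between two subspaces is the squared cosine
of the Friedrichs angle \cite{Aron,KW}. Much of the later theory of projection
methods looks for quantities that can play the part of this angle for more sets
and for more general sets. Examples are constants of linear regularity, also
called subtransversality \cite{BB}, and angles of collections of sets
\cite{DH,BGM}. Such quantities give upper bounds on the rate.

Luke, Teboulle and Thao \cite{LTT} asked the converse question: what does
convergence at a given rate force on the sets? For two closed convex sets with
a common point they gave two answers. First, the method finds a solution either
in one iteration or never \cite[Theorem 5.2]{LTT}. Second, if all orbits
converge R-linearly with rate $c$, then
\begin{equation}\label{e:LTT}
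\dist(x,A\cap B)\le \frac{1}{1-c}\dist(x,B)\quad\forall x\in A,
\end{equation}
and \eqref{e:LTT} in turn bounds the rate by $1-(1-c)^2$
\cite[Theorem 5.5]{LTT}. So there is a necessary condition for rate $c$ which
is decidable for polyhedra and which excludes arbitrarily slow rates.

We show that for three sets no condition whatsoever has these properties, even
when two of the sets are subspaces and the third is a polyhedral cone. Fix a
rational $c\in(0,1)$, for instance $c=0.999$. In a dimension depending only on
$c$, it is undecidable whether cyclic projections onto such a rational triple
terminate from all starting points or have worst-case rate exactly $c$, even
under the promise that one of the two holds (Theorem \ref{t:gap}). Hence no
computable notion of angle or regularity gives the rate. In unrestricted
dimension, no algorithm estimates the rate with a smaller guaranteed error than
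the constant guess $1/2$ (Corollary \ref{t:nec}). We also identify the rates
themselves. For three or more intersecting rational polyhedra they are exactly
the numbers in $[0,1)$ that are infima of computable sequences of rationals
(Theorem \ref{t:char}). These include $\pi/4$, as well as numbers whose digits
no algorithm can produce.

Termination from a given starting point is undecidable for one fixed triple
(Theorem \ref{t:fixed}). Theorem \ref{t:half} transfers all three theorems to
the cyclic relaxation method with unit parameter for linear inequalities. The
rate and the finite termination of relaxation methods have been studied since
\cite{Agmon,MS}; see also \cite{Goffin}. Intersecting polyhedra are always
subtransversal, so all our examples converge linearly. It is the value of the
rate that is out of reach.

The closest earlier results come from dynamical systems. Moore \cite{Moore}
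encoded Turing machines in piecewise affine maps. Blondel, Bournez, Koiran and
Tsitsiklis \cite{BBKT} deduced from Hooper's theorem on immortal configurations
\cite{Hooper} that stability and nilpotency of continuous piecewise affine maps
are undecidable. Their maps are expansive, and scaling such a map down until it
can be generated by three projections leaves no control over the rate. A
threshold problem for the joint spectral radius is undecidable \cite{BT}, but
that quantity can be approximated to any accuracy. Noncomputable moduli of
convergence for general nonexpansive mappings are studied in \cite{Neumann};
for rational polyhedra such moduli are computable, and the obstruction is a
different one. The form of Theorem \ref{t:char}, and the idea of bounding a
frequency by an enumeration from above, come from the description of the
entropies of multidimensional shifts of finite type by Hochman and Meyerovitch
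\cite{HM}.

Section \ref{s:notation} fixes the terminology and proves the two positive
results: computability of the rate for two sets, and semicomputability for any
number of polyhedra. In Section \ref{s:three} we show that three projections
generate small nonlinear perturbations of certain matrices (Proposition
\ref{t:three}), including nilpotent matrices with a very long memory (Lemma
\ref{t:N}). Section \ref{s:systems} constructs a piecewise affine system with a
prescribed rate (Proposition \ref{t:system}) and runs it slowly in this memory,
in such a way that every orbit which departs from the simulation reaches zero
(Proposition \ref{t:embed}). The main theorems are deduced in Section
\ref{s:main}.

Our examples have very large dimension and say nothing about typical instances.
We do not know the least dimension in which the rate is not computable, nor
whether it is computable for polyhedra with a common interior point.

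\section{Notation and basic definitions}\label{s:notation}
We write $\norm{\cdot}$ for the Euclidean norm and its operator norm,
$\norm{\cdot}_1$ for the $\ell_1$ norm, $\one$ for a vector of ones and $\eone$
for the first unit vector. The positive part $t_+=\max\{t,0\}$ and inequalities
between vectors are understood coordinatewise. The projector onto a closed
convex set $C$ is $P_C$, and $K^\circ$ is the polar of a cone $K$. A
\emph{rational polyhedron} is given by finitely many linear inequalities with
rational coefficients, and a \emph{polytope} is a bounded polyhedron.
Fourier--Motzkin elimination computes such inequalities for rational linear
images of rational polyhedra. We use Tarski's theorem \cite{Tarski} in the
following form: a real number defined by a first-order formula over the ordered
field $\R$ with rational coefficients is algebraic, and can be computed from
the formula.

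Let $C_1,\dots,C_r\subset\R^n$ be closed convex sets with a common point. Their
\emph{sweep} is $T:=P_{C_r}\cdots P_{C_1}$. Every orbit $(T^kx)_{k\in\N}$
converges to a common point, and its distance to each common point is
nonincreasing \cite{BB}.

\begin{defn}[rates and termination]
The \emph{rate} of a sequence $x_k\to\bar x$ is
$\limsup_k\norm{x_k-\bar x}^{1/k}$. The \emph{worst-case rate}
$\rho(C_1,\dots,C_r)$ is the supremum of the rates of all orbits of the sweep.
An orbit \emph{terminates} if it is eventually constant. A mapping is
\emph{nilpotent} if one of its iterates is identically zero.
\end{defn}

When it is less than one, $\rho$ is the infimum of the numbers $c$ such that
every orbit converges R-linearly with rate $c$.

\begin{defn}[upper semicomputable numbers]
A real number is \emph{upper semicomputable} if it is the infimum of a sequence
of rationals produced by an algorithm.
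\end{defn}

For two sets the rate can be read off from a single iteration. This is a
consequence of the monotonicity lemma of \cite{LTT}.

\begin{propn}[the rate for two sets is computable]\label{t:two}
Let $A,B\subset\R^n$ be closed convex sets with a common point. Then
\[
\rho(B,A)=\sup_{x\in A\setminus B}\frac{\dist(P_AP_Bx,B)}{\dist(x,B)},
\]
where $\sup\emptyset:=0$. If $A$ and $B$ are semialgebraic and described with
rational coefficients, this number is algebraic and computable from the
description.
\end{propn}
\begin{proof}
Let $x_0\in A\setminus B$, let $x_k\to\bar x$ be its orbit, and let
$\delta_0\ge\delta_1\ge\cdots$ be the lengths of the individual projection
steps, so that $\delta_{2k}=\dist(x_k,B)$. By \cite[Lemma 5.1]{LTT}, applied to
both orders of the sets, $\delta_k^2\le\delta_{k-1}\delta_{k+1}$ for $k\ge1$.
If $\delta_1=0$, both the rate and the quotient at $x_0$ are zero. Otherwise all
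$\delta_k$ are positive and $\delta_{k+1}/\delta_k$ increases to some $q\le1$.
Since $\delta_{2k}\le\norm{x_k-\bar x}\le\sum_{j\ge2k}\delta_j$, the orbit has
rate $q^2=\sup_k\delta_{2k+2}/\delta_{2k}$. Taking the supremum over $x_0$
gives the formula. The last assertion follows from Tarski's theorem.
\end{proof}

For more sets, approximation from above survives. The compactness argument
below is familiar from the theory of cone spectral radii; cf.\ \cite{MPN}.

\begin{propn}[rates are upper semicomputable]\label{t:usc}
If $C_1,\dots,C_r$ are rational polyhedra with a common point, then
$\rho(C_1,\dots,C_r)$ is upper semicomputable and less than one.
\end{propn}
\begin{proof}
On a small ball about a common point $z$, each $P_{C_i}$ agrees, after
translation, with the projector onto the tangent cone of $C_i$ at $z$, and it
maps the ball into itself. So the rates of the orbits converging to $z$ are the
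rates of those orbits of the sweep of the tangent cones that converge to $0$.
Only finitely many tuples of tangent cones occur, and they are rational. It is
therefore enough to consider rational polyhedral cones, with intersection $K$
and sweep $T$, and the supremum $\rho_0$ of the rates of orbits tending to $0$.

An orbit $(x_k)$ tends to $0$ if and only if it stays in $K^\circ$. Indeed, if
it tends to $0$, then $\norm{x_k-tz}\ge\norm{tz}$ for all $z\in K$ and $t>0$,
whence $\ip{x_k}{z}\le0$. Conversely, $K\cap K^\circ=\{0\}$. Put
\[
a_k:=\max\{\norm{T^kx} : \norm{x}\le1,\ x,Tx,\dots,T^kx\in K^\circ\}.
\]
As $T$ is positively homogeneous and does not increase norms,
$\rho_0\le\inf_{k\ge1}a_k^{1/k}$.

For every unit vector $x$ there is $k\ge1$ such that either one of
$x,\dots,T^kx$ lies outside $K^\circ$, or $\norm{T^kx}<1/2$. This is an open
condition on $x$, so by compactness $k$ can be bounded uniformly. Thus some
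$a_k$ is at most $1/2$, and $\rho_0<1$. Now let $\rho_0<c<1$ and repeat the
argument with $c^k$ in place of $1/2$, obtaining a uniform bound $k_0$. Cutting
a finite orbit in $K^\circ$ into the corresponding blocks gives
$a_k\le c^{k-k_0}$ for all $k$. Hence $\rho_0=\inf_k a_k^{1/k}$. By Tarski's
theorem the $a_k$ are computable uniformly in $k$.
\end{proof}

\section{Mappings generated by three projections}\label{s:three}
By a \emph{triple} we mean a rational polyhedral cone $K$ together with two
rational subspaces $M,L$ of the same space, such that $M\cap L=\{0\}$. Its
sweep is $P_LP_MP_K$.

\subsection{Circuits}
\begin{defn}[circuits and gain]
A \emph{circuit} is a mapping $\R^p\to\R^q$ presented as a finite composition
of rational linear maps and of maps that replace one coordinate by its positive
part. Its \emph{size} is the sum of the dimensions of the domains and target
spaces of these factors. It is \emph{short} if each linear factor has norm at
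most one. It has \emph{gain at most $g$}, for a rational $g>0$, if it equals
$g$ times a short circuit.
\end{defn}

Circuits are positively homogeneous. By rescaling the linear factors one can
therefore compute a bound on the gain of any circuit. A circuit of gain at most
$g$ is $g$-Lipschitz.

\begin{lemma}[calculus of circuits]\label{t:calc}
\begin{enumerate}[(i)]
\item Every rational positive semidefinite $n\times n$ matrix equals $D^TD$
for a rational $4n\times n$ matrix $D$.
\item Let $\Phi_1,\Phi_2$ have gains at most $g_1,g_2$. Their composition, sum
and direct sum, when defined, are circuits of gains at most $g_1g_2$,
$g_1+g_2$ and $\max\{g_1,g_2\}$, respectively.
\item For every short circuit $\Psi$ there is a circuit $\Psi'$ such that
$V:=(\Psi,\Psi')$ satisfies
\begin{equation}\label{e:V}
\ip{V(x)}{V(z)}\ge\ip{x}{z}\quad\forall x,z,\qquad\text{with equality if }x=z.
\end{equation}
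\end{enumerate}
These constructions are effective. The sizes of the resulting circuits are
bounded in terms of the sizes of the given ones, whatever their coefficients.
\end{lemma}
\begin{proof}
(i) Diagonalize the quadratic form over $\Q$ and write each diagonal entry as
a sum of four rational squares.

(ii) Only the sum needs comment. It suffices to show that
$t\Psi_1+(1-t)\Psi_2$ is short if $\Psi_1,\Psi_2$ are short and $t\in(0,1)$ is
rational. Write $t=\sum_{i=1}^4a_i^2$ and $1-t=\sum_{i=1}^4b_i^2$ with
nonnegative rationals $a_i,b_i$. The mapping is then
$x\mapsto\sum a_i\Psi_1(a_ix)+\sum b_i\Psi_2(b_ix)$. This is a rational
isometry, followed by a direct sum of short circuits, followed by the transpose
of a rational isometry.

(iii) For a linear factor $C$ take $x\mapsto(Cx,Dx)$ with $D^TD=I-C^TC$. For a
positive part take $t\mapsto(t_+,(-t)_+)$ in the coordinate concerned. Both
satisfy \eqref{e:V}. Compose these maps, leaving the additional coordinates
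unchanged once they have been created.
\end{proof}

In particular $|t|=t_++(-t)_+$ and $\min\{s,t\}=s-(s-t)_+$ are circuits, and
$\norm{\cdot}_1$ on $\R^k$ has gain at most $2k$. Every finite union of
rational polyhedral cones is the zero set of a nonnegative circuit: add the
violations of the inequalities of each cone, and take the minimum over the
cones.

\subsection{Perturbations of admissible matrices}
\begin{defn}[admissible matrices]
Let $S$ be a rational square matrix, $R:=I-(S+S^T)/2$ and $W:=(S-S^T)/2$. We
call $S$ \emph{admissible with margin} $\mu$, where $\mu>0$ is rational, if
\[
\mu I\preceq R\preceq\tfrac{21}{20}I\qquad\text{and}\qquad
|\ip{Wx}{z}|\le\tfrac1{20}\norm{R^{1/2}x}\,\norm{R^{1/2}z}\quad\forall x,z.
\]
\end{defn}

A direct sum of admissible matrices is admissible with the least of their
margins. The next construction is a nonlinear version of the dilation of a
positive contraction to a projector \cite{Halmos}.

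\begin{propn}[realization by three projections]\label{t:three}
Let the $n\times n$ matrix $S$ be admissible with margin $\mu$, and let
$\Phi:\R^n\to\R^n$ be a circuit of gain at most $\mu/100$. One can compute a
triple $(K,M,L)$ with $L=\R^n\times\{0\}$ such that
\[
P_LP_MP_K(x,0)=(Sx+\Phi(x),0)\quad\forall x\in\R^n.
\]
The dimension of the ambient space is bounded in terms of the size of $\Phi$.
\end{propn}
\begin{proof}
Put $H:=I-\frac23R$ and $Q:=H-H^2=\frac23RH$. Since $H\succeq\frac3{10}I$, we
have $Q\succeq R/5$. Moreover,
\[
S-H^2=\tfrac13R-\tfrac49R^2+W.
\]
The symmetric matrix $Q^{-1/2}(\frac13R-\frac49R^2)Q^{-1/2}$ has eigenvalues
$(3-4t)/(6-4t)$, where $t\in(0,\frac{21}{20}]$ is an eigenvalue of $R$. These
lie in $[-\frac23,\frac12]$. Also $\norm{Q^{-1/2}WQ^{-1/2}}\le\frac5{20}$. Thus
\begin{equation}\label{e:1112}
\norm{Q^{-1/2}(S-H^2)Q^{-1/2}}\le\tfrac{11}{12}.
\end{equation}
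Choose a rational $D$ with $D^TD=Q$, let $E:=Q^{-1}D^T$, and define
\[
\Psi(u):=E^T(S-H^2)Eu+E^T\Phi(Eu).
\]
Since $DQ^{-1/2}$ is an isometry and $E=Q^{-1/2}(DQ^{-1/2})^T$, the first term
has gain at most $11/12$ by \eqref{e:1112}. As $\norm{E}^2\le5/\mu$, the norm
of $E$ has a rational upper bound whose square is at most $8/\mu$. So the
second term has gain at most $8/100<1/12$, and $\Psi$ is short. From $ED=I$ we
get
\begin{equation}\label{e:HD}
H^2x+D^T\Psi(Dx)=Sx+\Phi(x).
\end{equation}

Let $V=(\Psi,\Psi')$ be as in Lemma \ref{t:calc}(iii). With $z$ ranging over
$\R^n$, put
\[
L:=\{(z,0,0)\},\qquad M:=\{(Hz,Dz,0)\},
\]
and let $K$ be the convex cone generated by all points $(Hz,V(Dz))$. The
mapping $V\circ D$ is rational linear on each of finitely many computable
rational polyhedral cones covering $\R^n$. Hence $K$ is generated by finitely
many computable rational vectors. Since $D$ is injective, $M\cap L=\{0\}$.

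For all $x,z\in\R^n$,
\[
\big\langle (x,0,0)-(Hx,V(Dx)),\,(Hz,V(Dz))\big\rangle
=\ip{Dx}{Dz}-\ip{V(Dx)}{V(Dz)}\le0,
\]
with equality for $z=x$. This says that $P_K(x,0,0)=(Hx,V(Dx))$. The same
computation with $u\mapsto(u,0)$ in place of $V$ gives
$P_M(x,0,0)=(Hx,Dx,0)$. Taking adjoints, $P_LP_M(z,u,u')=(Hz+D^Tu,0,0)$. The
claim now follows from \eqref{e:HD}.
\end{proof}

The case $S=0$ shows that every circuit $\R^n\to\R^n$ is, up to a small
positive factor, a sweep restricted to its last set. To combine termination
with rates near one we need nilpotent admissible matrices whose powers decay
slowly for a long time. We obtain them by fractional subordination of the
shift, a known source of Ritt operators \cite{Dungey}.

Fix $\alpha:=1/32$ and write $1-(1-\zeta)^\alpha=\sum_{j\ge1}\pi_j\zeta^j$. Let
$N_m$ be the $m\times m$ matrix whose $(k,i)$ entry is $\pi_{k-i}$ for $k>i$
and zero otherwise. Put $\ell_m:=\one-N_m^T\one$.

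\begin{lemma}[nilpotent matrices with long memory]\label{t:N}
\begin{enumerate}[(i)]
\item $N_m$ is rational and nonnegative, $N_m^m=0$, and its row and column sums
are at most one. In particular $\norm{N_m}\le1$ and $0\le\ell_m\le\one$.
\item For rational $\theta\in(0,1)$, the matrix $\theta N_m$ is admissible with
margin $1-\theta$.
\item $\norm{\ell_m}/\sqrt m\to0$ as $m\to\infty$.
\item If $m=p(2p)^{32}$ with $p\ge1$ an integer, then
$\norm{N_m^j\eone}_1\ge1/2$ for $0\le j<p$.
\end{enumerate}
\end{lemma}
\begin{proof}
The binomial series of $(1-\zeta)^{\alpha-1}$ gives
\begin{equation}\label{e:tail}
1-\sum_{j\le k}\pi_j=\prod_{i=1}^k\Big(1-\frac\alpha i\Big)\le(k+1)^{-\alpha}.
\end{equation}
So the $\pi_j$ are positive rationals with sum one, which proves (i). The $i$th
coordinate of $\ell_m$ is at most $(m-i+1)^{-\alpha}$, which proves (iii).

The number $\norm{N_m^j\eone}_1$ is the probability that $j$ independent jumps
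with law $(\pi_i)$ have sum at most $m-1$. By \eqref{e:tail}, each jump exceeds
$(2p)^{32}$ with probability at most $1/(2p)$. This proves (iv).

For (ii), put $\hat x(\zeta):=\sum_ix_i\zeta^i$ and
$\sigma(\zeta):=1-\theta+\theta(1-\zeta)^\alpha$. With integrals taken over the
unit circle with normalized measure,
$\ip{(I-\theta N_m)x}{z}=\int\sigma\,\hat x\,\overline{\hat z}$. The matrices
$R$ and $W$ correspond in the same way to $\operatorname{Re}\sigma$ and
$-\mathrm{i}\operatorname{Im}\sigma$. On the circle, $(1-\zeta)^\alpha$ has
modulus at most $2^{1/32}<21/20$ and argument at most $\pi/64$ in absolute
value. Since $\tan(\pi/64)<1/20$, we obtain
$1-\theta\le\operatorname{Re}\sigma\le21/20$ and
$|\operatorname{Im}\sigma|\le\operatorname{Re}\sigma/20$. The Cauchy--Schwarz
inequality finishes the proof.
\end{proof}

\section{Piecewise affine systems with a prescribed rate}\label{s:systems}
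\begin{defn}[weighted systems]
A \emph{weighted system} $(X,f,w)$ consists of a union $X\subset[0,1]^d$ of
finitely many pairwise disjoint rational polytopes $X_i$, a mapping
$f:X\to[0,1]^d$ given by a rational affine formula on each $X_i$, and a
function $w$ with a constant rational value $w_i\in(0,1)$ on each $X_i$. A
point $x$ is \emph{immortal in} $X'\subset X$ if $f^j(x)$ is defined and lies
in $X'$ for all $j\ge0$. Its \emph{mean weight} is then
\[
\omega(x):=\limsup_{k\to\infty}\Big(\prod_{j<k}w(f^j(x))\Big)^{1/k}.
\]
\end{defn}

Fix an effective numbering $e=1,2,\dots$ of the Turing machines. We say that
$e$ \emph{halts} if machine $e$ halts on the empty input.

\subsection{A system whose immortal points all compute}
A worst-case rate involves all starting points, including those that encode no
meaningful computation. Hooper's remedy \cite{Hooper}, see also \cite{KO}, is
to make a machine call itself recursively, so that every infinite run contains
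long correct computations. We need a version with a real parameter, and we
prove it in full.

\begin{propn}[prescribed mean weight]\label{t:system}
Let $c\in(0,1)$ be upper semicomputable. There are a weighted system $(X,f,w)$
and a computable sequence of nonempty sets $X^{(e)}\subset X$ with the
following properties.
\begin{enumerate}[(i)]
\item Each $X^{(e)}$ is a finite union of rational polytopes, and the total
number of defining inequalities is bounded independently of $e$.
\item If $e$ halts, no point is immortal in $X^{(e)}$.
\item If $e$ does not halt, the maximum of $\omega$ over the points immortal in
$X^{(e)}$ exists and equals $c$.
\end{enumerate}
\end{propn}
\begin{proof}
Fix rationals $0<c_0<c<c_1<1$ and define $\beta\in(0,1)$ by
$c=c_0^{1-\beta}c_1^\beta$. Then $\beta$ is upper semicomputable. So there is a
computable sequence of dyadic rationals $\beta_k\in[\beta,1)$ converging to
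$\beta$. We write $\beta_k$ with at least $k$ binary digits.

\emph{Step 1: a program.} Deterministic machines with two stacks can simulate
Turing machines. Let $\Pi$ be such a machine, which recognizes the bottom of a
stack by a marker $\#$ that it never pushes or pops. Started with empty stacks,
it does the following for $k=1,2,\dots$:
\begin{itemize}
\item it emits the binary digits of $\beta_k$, the last digit first, and then
the signal \emph{test};
\item for each $e\le k$ that halts within $k$ steps, it emits the digit $1$,
then $3e$ digits $0$, and then the signal \emph{flag}.
\end{itemize}
Attach two real registers $v,\lambda\in[0,1]$, of which $\lambda$ never
changes. Emitting a digit $a$ replaces $v$ by $(v+a)/2$. At a test the machine
gets stuck unless $\lambda\le v$. A flag has no effect. Whatever the initial
value of $v$,
\begin{equation}\label{e:v}
\beta_k\le v\le\beta_k+2^{-k}\ \text{ at the $k$th test},\qquad
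2^{-3e-1}\le v\le2^{-3e}\ \text{ at a flag for $e$}.
\end{equation}
Each step of $\Pi$ is one of finitely many transitions. Given the name of the
transition, the step can be undone, including its effect on $v$.

\emph{Step 2: recursion.} Add a history stack, a stack of return addresses, and
two stacks $\mathsf B,\mathsf C$ over the alphabet $\{\bullet,\#\}$. All stacks
now hold arbitrary infinite words. The \emph{value} of $\mathsf B$ or
$\mathsf C$ is the number, possibly infinite, of symbols $\bullet$ above the
first $\#$. Consider the following procedure.
\begin{enumerate}[1.]
\item Push $\#$ on $\mathsf C$ and on both stacks of $\Pi$. Save the state of
$\Pi$ on the history stack and put $\Pi$ in its initial state.
\item While the top of $\mathsf B$ is $\bullet$: pop it; perform one step of
$\Pi$ and push its name on the history stack; \textbf{call}; push $\bullet$ on
$\mathsf C$.
\item While the top of $\mathsf C$ is $\bullet$: pop it; \textbf{call}; pop a
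name from the history stack and undo that step; push $\bullet$ on $\mathsf B$.
\item Pop $\#$ from $\mathsf C$ and from both stacks of $\Pi$. Pop a state of
$\Pi$ from the history stack and restore it. \textbf{Return}.
\end{enumerate}
A call pushes a return address, exchanges the names of $\mathsf B$ and
$\mathsf C$, and goes to line 1. A return pops an address, exchanges the names,
and resumes after the call in line 2 or 3, as the address specifies. An
instruction gets stuck if it meets a symbol of the wrong kind or would move $v$
out of $[0,1]$. This defines a deterministic stack machine with finite control.
The \emph{budget} of a call is the value of the caller's $\mathsf C$, which
becomes the callee's $\mathsf B$. We claim the following.
\begin{enumerate}[(A)]
\item Unless it gets stuck, a call with budget $b\le\infty$ executes in line 2
the first $b$ steps of $\Pi$. If $b<\infty$, it then returns with all stacks,
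the register $v$ and the state of $\Pi$ restored. If $\lambda\le\beta$, it does
not get stuck.
\item Every infinite run, from any configuration, contains calls with
arbitrarily large or infinite budgets.
\end{enumerate}
For finite $b$, claim (A) follows by induction. The inner calls have budgets
$0,\dots,b-1$ in line 2 and $b-1,\dots,0$ in line 3, so they restore all data,
and line 3 undoes line 2. Only a test can fail, and by \eqref{e:v} none fails
when $\lambda\le\beta$. If $b=\infty$, the call stays in line 2 and all its
inner calls have finite budgets, so the same reasoning applies.

To prove (B), suppose that the budgets in an infinite run have a finite bound.
By (A), every call returns and restores the data. Consider the activation of
the procedure in which the run starts. The budgets of its successive calls
increase by one in line 2 and decrease by one in line 3. So both loops end and
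the activation returns. The run continues in an outer activation, which returns
for the same reason, and so on. Number these activations $0,1,2,\dots$, and let
$n_j$ be the value of $\mathsf B$ in activation $j$ when it returns.

Activation $j+1$ resumes just after a call, with $\mathsf C$ of value $n_j$. If
it resumes in line 2, it reaches line 3 with $\mathsf C$ of value at least
$n_j+1$, and moves all these symbols to $\mathsf B$. If it resumes in line 3,
it pushes one $\bullet$ on $\mathsf B$ and then moves $n_j$ more. In both cases
$n_{j+1}\ge n_j+1$, and if $n_j\ge1$ it makes a call with budget at least
$n_j-1$. Since $n_j\ge j$, the budgets are unbounded. This contradiction proves
(B).

By (A) and (B), every infinite run contains correct executions of arbitrarily
long initial segments of $\Pi$. By \eqref{e:v} it therefore has
$\lambda\le\beta$, and it raises a flag for every $e$ that halts. Conversely,
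if $\lambda\le\beta$, a call with infinite budget produces an infinite run. In
this run all forward steps of $\Pi$ belong to correct executions, so flags are
raised only for machines that halt.

\emph{Step 3: weights.} Add a stack of bits and a register $u\in[0,1]$. At
every step of the machine, pop a bit $a$ and replace $u$ by $u+\lambda-a$,
getting stuck if the result is outside $[0,1]$. Give this step the weight
$c_a$. The bits $a_j$ of an infinite run satisfy
$|\sum_{j<k}a_j-k\lambda|\le1$. So its mean weight is
$c_0^{1-\lambda}c_1^\lambda$, which is at most $c$, with equality for
$\lambda=\beta$. For every $\lambda$, the choices $u=0$ and
$a_j=\lfloor(j+1)\lambda\rfloor-\lfloor j\lambda\rfloor$ satisfy the new
requirement forever.

\emph{Step 4: encoding.} We use the standard encoding of stacks
\cite{Moore,BBKT}. A word $a_0a_1\dots$ over $\{0,\dots,s-1\}$ is represented
by $\sum_j2a_j(2s)^{-j-1}$. Pushing $a$ is the map $t\mapsto(2a+t)/(2s)$, which
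takes $[0,1]$ onto an interval $I_a$. Popping $a$ is its inverse. The intervals
$I_a$ are pairwise disjoint. Use one coordinate for each stack, one for each of
$v,\lambda,u$, and one with finitely many rational values for the control.

Fix a control state and the top symbols of all stacks. The corresponding points
at which the next step does not get stuck form a rational polytope, on which
this step is affine and has constant weight. These polytopes are disjoint, and
they define $(X,f,w)$. Infinite runs give immortal points. Conversely, each
number in $[0,1]$ determines a maximal word that can be popped from it. If this
word is finite, the orbit of an immortal point never exposes its end, so we may
extend it arbitrarily. Thus every immortal point gives an infinite run with the
same transitions and the same values of $v,\lambda,u$.

Obtain $X^{(e)}$ from $X$ by deleting the points at which the next step raises
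a flag in line 2 and $2^{-3e-2}<v<2^{-3e+1}$. Each polytope is replaced by at
most two, with one more inequality each, so (i) holds. By \eqref{e:v}, a
correct execution of $\Pi$ meets the deleted set exactly at the flags for $e$.
Assertions (ii) and (iii) now follow from Steps 2 and 3.
\end{proof}

\subsection{Slow simulation and termination of all other orbits}
We now store the state of a weighted system in the memory provided by Lemma
\ref{t:N} and update it only once in $p$ iterations. The memory decays more
slowly than the orbit we wish to produce. So the nonlinear feedback that is
needed is exponentially small in $p$, while the dimension is only polynomial in
$p$. A further register detects any departure from the simulation, switches the
feedback off, and then empties itself.

\begin{propn}[mean weights as rates]\label{t:embed}
Let $(X,f,w)$ be a weighted system, and let $X'\subset X$ be a nonempty finite
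union of rational polytopes. One can compute a matrix $S$, admissible with some
margin $\mu$ and with $\norm{S}\le1-\mu$, a circuit $\Phi$ of gain at most
$\mu/100$, and a rational affine map $\iota$, such that the contraction
$G:=S+\Phi$ has the following properties.
\begin{enumerate}[(i)]
\item If $x\in X'$ is immortal in $X'$, the orbit of $\iota(x)$ has rate
$\omega(x)>0$. For all other $x\in X'$ this orbit reaches $0$.
\item Every orbit that does not reach $0$ has rate $\omega(x)$ for some $x$
immortal in $X'$.
\item If no point is immortal in $X'$, then $G$ is nilpotent.
\end{enumerate}
For a fixed weighted system, the size of $\Phi$ is bounded in terms of the
total number of inequalities describing $X'$.
\end{propn}
\begin{proof}
Let $w_-$ and $w_+$ be the least and the largest weight. Fix rationals with
\[
w_+<\theta_0<\theta_1<\theta_2<1,\qquad \sqrt{w_+/\theta_0}<\tau<1,
\]
and put $\mu:=1-\theta_2$. By Lemma \ref{t:N}(iii), choose $m'$ such that
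$b:=\one/m'\in\R^{m'}$ and $\ell:=\ell_{m'}$ satisfy
\begin{equation}\label{e:bl}
\norm{b}\,\norm{\ell}<\mu/400.
\end{equation}
Let $p\ge2$ be an integer, to be fixed in Step 3, and put $m:=p(2p)^{32}$ and
$\eta:=\tau^p$.

\emph{Step 1: one channel.} The state of a \emph{channel} is a vector
$Y\in(\R^m)^{d+2}$. Let $A$ act as $\theta_1N_m$ on its first $d+1$ components
and as $\theta_0N_m$ on the last. Let $B:\R^{d+2}\to(\R^m)^{d+2}$ be given by
$Bu:=(u_1\eone,\dots,u_{d+2}\eone)$. For $t\ge0$, $x\in[0,1]^d$ and $j\ge0$,
the \emph{pulse} of amplitude $t$, content $x$ and age $j$ is
\[
[t,x]_j:=t\,A^jB(x,1,1).
\]
It vanishes when $j\ge m$.

Put $a_j:=\norm{N_m^j\eone}_1$. Define the linear \emph{output}
$(\xi,s,s')\in\R^d\times\R\times\R$ of $Y$ as follows: sum the entries of each
component, then divide the first $d+1$ sums by $a_{p-1}\theta_1^{p-1}$ and the
last by $a_{p-1}\theta_0^{p-1}$. By Lemma \ref{t:N}(iv), the output map has
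norm at most $2m\theta_0^{-p}$. The output of $[t,x]_j$ satisfies
\[
s\ge0,\qquad\xi=sx,\qquad s'=(\theta_0/\theta_1)^{j-p+1}s.
\]
So $s=s'=t$ if $j=p-1$, and $|s-s'|\ge(1-\theta_0/\theta_1)s$ otherwise.

Let $F_i$ be a rational linear map with $F_i(x,1)=(f(x),1,1)$ on $X_i$. Let
$h_i(\xi,s)$ be a positive multiple of the sum of the violations of the
homogenized inequalities of $X_i$. Since the polytopes are disjoint and
compact, we can choose the multiple so that $F_i(x,1)\le h_i(x,1)\one$ on
$X\setminus X_i$. Choose a rational $\kappa>0$ such that
$F_i(x,1)\le\kappa(1-\theta_0/\theta_1)\one$ on $[0,1]^d$ for all $i$. None of
these choices depends on $p$. In terms of the output of $Y$, define
\[
U(Y):=\sum_iw_i^p\Big(F_i(\xi,s)-\big(h_i(\xi,s)+\kappa|s-s'|\big)\one\Big)_+ .
\]
Then $U\ge0$, and
\begin{equation}\label{e:fire}
U([t,x]_j)=
\begin{cases}
0&\text{if }j\ne p-1,\\
t\,w(x)^p\,(f(x),1,1)&\text{if }j=p-1\text{ and }x\in X.
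\end{cases}
\end{equation}
The gain of $U$ is $O(m(w_+/\theta_0)^p)$ as $p\to\infty$. For large $p$ it is
therefore at most $\eta^2/(d+2)$, and in particular
\begin{equation}\label{e:U}
\norm{U(Y)}_1\le\eta^2\norm{Y}_1\quad\forall Y.
\end{equation}

\emph{Step 2: a ring of channels.} Let $y=(Y_i)_{i\in\Z/m\Z}$ consist of $m$
channels. Call $y$ \emph{legal} if there are a \emph{head} $i\in\Z/m\Z$ and a
\emph{phase} $j\in\{0,\dots,p-1\}$ such that
\begin{equation}\label{e:legal}
Y_{i-l}=[t_l,x_l]_{j+lp},\quad x_l\in[0,1]^d,\quad 0\le t_l\le w_-^{-lp}\,t_0
\qquad(0\le l<m),
\end{equation}
and moreover $x_0\in X'$. These conditions are linear in the variables $t_l$
and $t_lx_l$, once one of the polytopes of $X'$ has been chosen. So the legal
states form a finite union of rational polyhedral cones. Let $h\ge0$ be a
circuit that vanishes exactly on this union, scaled to have gain at most
$\eta$. By Lemma \ref{t:N}(iv), there is a constant $\gamma$ such that every
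legal state satisfies
\begin{equation}\label{e:size}
\tfrac12\theta_1^p\,t_0\le\norm{y}_1\le\gamma t_0 .
\end{equation}

\emph{Step 3: the mapping.} Add a register $z\in\R^{m'}$, and define
$G(y,z)=(y^+,z^+)$ by
\begin{align}
Y_i^+&:=AY_i+B\big(U(Y_{i-1})-\eta\norm{z}_1\one\big)_+,\label{e:Y}\\
z^+&:=\theta_2N_{m'}z+
\Big(\min\big\{\theta_2\ip{\ell}{z}_+,\ \eta\norm{y}_1\big\}+h(y)\Big)b.
\label{e:z}
\end{align}
Let $S$ consist of the first terms on the right and $\Phi$ of the second. By
Lemma \ref{t:N}, $S$ is admissible with margin $\mu$, and $\norm{S}\le1-\mu$.

To estimate the gain of $\Phi$, use Lemma \ref{t:calc}(ii) and the formula
$\min\{s,t\}=s-(s-t)_+$. The two occurrences of $\ip{\ell}{z}_+$ contribute at
most $\mu/200$, by \eqref{e:bl}. Every other contribution is at most $\eta$
times a polynomial in $p$ that does not depend on $X'$. We can therefore fix
$p$, effectively and independently of $X'$, so that $\Phi$ has gain at most
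$\mu/100$, \eqref{e:U} holds, and
\[
\vartheta:=\theta_1+\eta^2<\theta_2 .
\]
Only $h$ depends on $X'$. The number of inequalities produced by
Fourier--Motzkin elimination has a bound that is independent of the
coefficients. This gives the assertion on the size of $\Phi$. Finally, let
$\iota(x)$ be the state with $Y_0=B(x,1,1)$ and all other components zero. It
is legal for $x\in X'$.

\emph{Step 4: legal orbits.} Let $y\ne0$ be legal and $z=0$. Then $t_0>0$ and
$z^+=0$. If the phase is less than $p-1$, then by \eqref{e:fire} all pulses age
by one, and $y^+$ is legal with the next phase.

If the phase is $p-1$, then $U$ vanishes on all channels except the head $i$.
The pulse in channel $i+1$ reaches age $mp$ and so is zero. Hence
\[
Y_{i+1}^+=[\,t_0w(x_0)^p,\,f(x_0)\,]_0 ,
\]
and $y^+$ has the form \eqref{e:legal} with head $i+1$ and phase $0$. It is
legal if $f(x_0)\in X'$. The converse holds too. In a pulse of positive age,
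the first entry of every component is zero. So channel $i+1$ has age zero, and
is the head, in any legal representation of $y^+$. Its content must then be
$f(x_0)$.

Thus the orbit of $(y,0)$ stays legal forever if and only if $x_0$ is immortal
in $X'$. In that case the amplitude of the head after $kp$ iterations is
$t_0\prod_{j<k}w(f^j(x_0))^p$. By \eqref{e:size} the orbit has rate
$\omega(x_0)$.

\emph{Step 5: all other orbits.} The second term in \eqref{e:z} is nonnegative
and $N_{m'}^{m'}=0$. So the closed cone $Z:=\{(y,z):z\ge0\}$ is invariant and
contains the range of $G^{m'}$. Let $(y_k,z_k)$ be an orbit starting in $Z$.
From \eqref{e:U} and \eqref{e:Y},
\begin{equation}\label{e:ydecay}
\norm{y_{k+1}}_1\le\vartheta\norm{y_k}_1 .
\end{equation}
For $z\ge0$ we have $\norm{N_{m'}z}_1=\norm{z}_1-\ip{\ell}{z}\ge0$. Summing the
coordinates in \eqref{e:z} therefore gives
\begin{equation}\label{e:zgrow}
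\norm{z_{k+1}}_1\ge\min\big\{\theta_2\norm{z_k}_1,\ \eta\norm{y_k}_1\big\}+h(y_k).
\end{equation}

Say that there is an \emph{alarm} at time $k$ if
$\norm{z_k}_1\ge\eta\norm{y_k}_1$. An alarm persists, because then
\[
\norm{z_{k+1}}_1\ge\theta_2\eta\norm{y_k}_1\ge\eta\norm{y_{k+1}}_1 .
\]
During an alarm the second term in \eqref{e:Y} vanishes, by \eqref{e:U}. So
$y$ is zero from time $k+m$ on. From then on the second term in \eqref{e:z}
vanishes as well, and the whole state is zero at time $k+m+m'$.

As long as there is no alarm, \eqref{e:zgrow} reads
$\norm{z_{k+1}}_1\ge\theta_2\norm{z_k}_1+h(y_k)$. Hence there is an alarm at
time $k$ whenever
\begin{equation}\label{e:open}
\theta_2^k\norm{z_0}_1+\sum_{j<k}\theta_2^{k-1-j}h(y_j)>\eta\norm{y_k}_1 .
\end{equation}
Since $\vartheta<\theta_2$, estimate \eqref{e:ydecay} shows that
\eqref{e:open} holds for large $k$, unless $z_0=0$ and all $y_j$ are legal.
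Together with Step 4, this proves (i) and (ii).

Suppose finally that no point is immortal in $X'$. By Step 4, every unit vector
of $Z$ then satisfies \eqref{e:open} for some $k$. This is an open condition on
the starting point, so by compactness $k$ can be bounded by a fixed $k_0$. By
homogeneity $G^{k_0+m+2m'}=0$, which proves (iii).
\end{proof}

\section{Application: cyclic projections onto polyhedra}\label{s:main}
Recall that a triple consists of a rational polyhedral cone and two rational
subspaces, and that its only common point is the origin.

\begin{thm}[termination cannot be distinguished from rate $c$]\label{t:gap}
Let $c\in(0,1)$ be upper semicomputable. There are a dimension $n$ and an
algorithm that assigns to each $e$ a triple in $\R^n$ with the following
properties.
\begin{enumerate}[(i)]
\item If $e$ halts, the sweep is nilpotent. That is, cyclic projections reach
the solution from all starting points within a common finite number of sweeps.
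\item If $e$ does not halt, the worst-case rate equals $c$ and is attained by
an orbit.
\end{enumerate}
In particular, no algorithm distinguishes these two kinds of triples in $\R^n$.
\end{thm}
\begin{proof}
Take the system of Proposition \ref{t:system}. Apply Proposition \ref{t:embed}
with $X'=X^{(e)}$, and then Proposition \ref{t:three}. The sweep of the
resulting triple maps the whole space into $L$ and agrees with $G$ on $L$. So
its orbits have the same rates as those of $G$, and it is nilpotent if $G$ is.
This gives (i) and (ii).

The sizes of the circuits, and hence the ambient dimensions, are bounded
independently of $e$. Taking the product of all three sets with $\{0\}$ makes
the dimensions equal. The last assertion follows from the undecidability of the
halting problem.
\end{proof}

\begin{thm}[characterization of the rates]\label{t:char}
Let $r\ge3$. For a real number $c$ the following are equivalent.
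\begin{enumerate}[(i)]
\item $c=\rho(C_1,\dots,C_r)$ for rational polyhedra $C_1,\dots,C_r$ with a
common point in some $\R^n$.
\item $c$ is the worst-case rate of a triple.
\item $c$ is upper semicomputable and $0\le c<1$.
\end{enumerate}
\end{thm}
\begin{proof}
Repeating the last set shows that (ii) implies (i). By Proposition \ref{t:usc},
(i) implies (iii). Assume (iii). If $c=0$, take $K=M=L=\{0\}$. Otherwise apply
Theorem \ref{t:gap} to a machine that does not halt.
\end{proof}

\begin{remark}
If $c$ is transcendental, then along an orbit of rate $c$ the sequence of
active faces of $K$ is not eventually periodic. Indeed, when $P_Kx$ lies in the
relative interior of a face, it is the projection of $x$ onto the span of that
face. With eventually periodic faces, a subsequence of the orbit along an
arithmetic progression would be generated by one rational matrix, and the rate
would be algebraic. So the rate cannot in general be found by identifying the
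active constraints and passing to a linear iteration.
\end{remark}

We now return to the question of \cite{LTT}. By Tarski's theorem, the decidable
conditions on rational triples include every condition given by a first-order
formula in the data that can be written down effectively. This covers rational
bounds on the usual constants of subtransversality, on angles between faces or
normal cones, and on the contraction achieved in a fixed number of sweeps.

\begin{cor}[limits of estimates and of necessary conditions]\label{t:nec}
\begin{enumerate}[(i)]
\item For every $\varepsilon\in(0,1/2)$ there is $n$ such that no algorithm
computes the worst-case rate of every triple in $\R^n$ with error at most
$\varepsilon$.
\item Suppose that a decidable condition on triples, of all dimensions, holds
whenever the sweep is nilpotent. Then, for every rational $c\in(0,1)$, it also
holds for some triple of worst-case rate $c$.
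\end{enumerate}
\end{cor}
\begin{proof}
For (i), apply Theorem \ref{t:gap} with a rational $c\in(2\varepsilon,1)$.
Comparing the estimate with $c/2$ would decide whether $e$ halts. If (ii) failed
for some $c$, the condition would hold for the $e$th triple of Theorem
\ref{t:gap} exactly when $e$ halts.
\end{proof}

A condition that is necessary for R-linear convergence at some given rate holds
in particular for nilpotent sweeps. By (ii), if it is decidable, it implies no
bound on the rate that is less than one and independent of the dimension. In
this sense \eqref{e:LTT} has no counterpart for three sets. The alternative
``one iteration or never'' fails just as completely.

\begin{thm}[termination is undecidable for a fixed triple]\label{t:fixed}
There is a triple for which no algorithm decides whether the orbit of a given
rational starting point terminates.
\end{thm}
\begin{proof}
Encode a universal two-stack machine as in Step 4 of the proof of Proposition
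\ref{t:system}, with constant weight $1/2$, leaving the halting configurations
outside $X$. We may assume that the initial state is not halting. Fill the
stacks below the input with markers $\#$. The initial configuration with input
$e$ is then a computable rational point $x_e\in X$, which is immortal in $X$ if
and only if $e$ does not halt. Apply Proposition \ref{t:embed} with $X'=X$, and
then Proposition \ref{t:three}. The orbit of $(\iota(x_e),0)$ terminates if and
only if $e$ halts.
\end{proof}

The cone in a triple may be complicated. Our last result shows that the same
phenomena occur when each projection is as simple as possible and the number of
sets is allowed to be large. The proof uses the classical device of turning a
subspace through many small angles; cf.\ \cite{Oikhberg}.

\begin{thm}[the relaxation method for linear inequalities]\label{t:half}
Theorems \ref{t:gap} and \ref{t:fixed} and Corollary \ref{t:nec} remain true if
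triples are replaced by finite ordered lists of rational half-spaces
$\{x:\ip{a_i}{x}\le0\}$ with intersection $\{0\}$. The worst-case rates of such
lists are exactly the upper semicomputable numbers in $[0,1)$.
\end{thm}
\begin{proof}
It suffices to replace Proposition \ref{t:three} by a construction with
half-spaces. The projector onto a rational subspace is a product of projectors
onto rational hyperplanes with mutually orthogonal normals. The projector onto
a hyperplane is the product of the projectors onto its two half-spaces. So we
may use rational subspaces as well.

The mapping $G$ of Proposition \ref{t:embed} has gain at most
$1-\mu+\mu/100<1$. Inserting identity factors and distributing the gain, we
write it as a circuit with $k\ge2$ linear factors, each of norm less than one.
Regard these as maps $Z_{j-1}\to Z_j$, where $Z_0,\dots,Z_{k-1}$ are mutually
orthogonal blocks of coordinates and $Z_k=Z_0$. Add an auxiliary block $Z'$ of
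four times the largest block dimension. Taking the positive part of a
coordinate is a projection onto a half-space. It remains to realize a linear
factor $C:Z_{j-1}\to Z_j$.

For an integer $s\ge2$, put $u_i:=(s-i,i)\in\R^2$ and
\[
\gamma_i:=\frac{\ip{u_{i-1}}{u_i}}{\norm{u_i}^2},\qquad
\gamma:=\prod_{i=1}^s\gamma_i .
\]
Since $\norm{u_0}=\norm{u_s}$, the rational number $\gamma$ is the product of
the cosines of $s$ angles of size $O(1/s)$. Choose $s$ with $\gamma>\norm{C}$.
By Lemma \ref{t:calc}(i) there is a rational linear isometry
$V=(C/\gamma,D):Z_{j-1}\to Z_j\oplus Z'$. Put $J_ix:=(s-i)x+iVx$ for
$x\in Z_{j-1}$. Then $\ip{J_ix}{J_lz}=\ip{u_i}{u_l}\ip{x}{z}$, so the projection
of $J_{i-1}x$ onto the range of $J_i$ is $\gamma_iJ_ix$. Projecting
successively onto the ranges of $J_1,\dots,J_s$ therefore takes $x$ to
$\gamma Vx$. A further projection onto $Z_j$ gives $Cx$.

Concatenate these projections in the order of the circuit, and finish with the
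projection onto $Z_0$. The resulting sweep maps the whole space into $Z_0$ and
agrees with $G$ there. The common points lie in $Z_0\cap Z_1=\{0\}$, and the
ambient dimension is bounded in terms of the size of the circuit. The preceding
proofs now apply without change.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Agmon} S.~Agmon. The relaxation method for linear inequalities.
\emph{Canad. J. Math.} 6 (1954), 382--392.
\bibitem{Aron} N.~Aronszajn. Theory of reproducing kernels.
\emph{Trans. Amer. Math. Soc.} 68 (1950), 337--404.
\bibitem{BGM} C.~Badea, S.~Grivaux and V.~M\"uller. The rate of convergence in
the method of alternating projections. arXiv:1006.2047.
\bibitem{BB} H.~H. Bauschke and J.~M. Borwein. On projection algorithms for
solving convex feasibility problems. \emph{SIAM Rev.} 38 (1996), 367--426.
\bibitem{BBKT} V.~D. Blondel, O.~Bournez, P.~Koiran and J.~N. Tsitsiklis. The
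stability of saturated linear dynamical systems is undecidable.
\emph{J. Comput. System Sci.} 62 (2001), 442--462.
\bibitem{BT} V.~D. Blondel and J.~N. Tsitsiklis. The boundedness of all
products of a pair of matrices is undecidable.
\emph{Systems Control Lett.} 41 (2000), 135--140.
\bibitem{DH} F.~Deutsch and H.~Hundal. The rate of convergence for the cyclic
projections algorithm I: angles between convex sets.
\emph{J. Approx. Theory} 142 (2006), 36--55.
\bibitem{Dungey} N.~Dungey. Subordinated discrete semigroups of operators.
\emph{Trans. Amer. Math. Soc.} 363 (2011), 1721--1741.
\bibitem{Goffin} J.-L. Goffin. The relaxation method for solving systems of
linear inequalities. \emph{Math. Oper. Res.} 5 (1980), 388--414.
\bibitem{Halmos} P.~R. Halmos. Normal dilations and extensions of operators.
\emph{Summa Brasil. Math.} 2 (1950), 125--134.
\bibitem{HM} M.~Hochman and T.~Meyerovitch. A characterization of the entropies
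of multidimensional shifts of finite type.
\emph{Ann. of Math.} 171 (2010), 2011--2038.
\bibitem{Hooper} P.~K. Hooper. The undecidability of the Turing machine
immortality problem. \emph{J. Symbolic Logic} 31 (1966), 219--234.
\bibitem{KO} J.~Kari and N.~Ollinger. Periodicity and immortality in reversible
computing. In \emph{MFCS 2008}, Lecture Notes in Comput. Sci. 5162, 419--430.
\bibitem{KW} S.~Kayalar and H.~L. Weinert. Error bounds for the method of
alternating projections. \emph{Math. Control Signals Systems} 1 (1988), 43--59.
\bibitem{LTT} D.~R. Luke, M.~Teboulle and N.~H. Thao. Necessary conditions for
linear convergence of iterated expansive, set-valued mappings with application
to alternating projections. arXiv:1704.08926, version dated April 28, 2017.
\bibitem{MPN} J.~Mallet-Paret and R.~D. Nussbaum. Eigenvalues for a class of
homogeneous cone maps arising from max-plus operators.
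\emph{Discrete Contin. Dyn. Syst.} 8 (2002), 519--562.
\bibitem{Moore} C.~Moore. Unpredictability and undecidability in dynamical
systems. \emph{Phys. Rev. Lett.} 64 (1990), 2354--2357.
\bibitem{MS} T.~S. Motzkin and I.~J. Schoenberg. The relaxation method for
linear inequalities. \emph{Canad. J. Math.} 6 (1954), 393--404.
\bibitem{Neumann} E.~Neumann. Computational problems in metric fixed point
theory and their Weihrauch degrees. arXiv:1506.05127.
\bibitem{Oikhberg} T.~Oikhberg. Products of orthogonal projections.
\emph{Proc. Amer. Math. Soc.} 127 (1999), 3659--3669.
\bibitem{Tarski} A.~Tarski. \emph{A Decision Method for Elementary Algebra and
Geometry}. 2nd ed., University of California Press, 1951.
\end{thebibliography}

\end{document}
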